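\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\bfseries One-to-One Halfspace Depths and the Identification of Time Series by their Depth Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the depth pattern probabilities of a stationary ergodic time series in $\R^d$, $d\geq 2$, determine its law. We construct a single reference distribution for which they do, marginal distribution included, under a smoothness and a non-degeneracy condition. These conditions hold for every series with positive analytic densities that is not i.i.d. The reason is that Tukey's halfspace depth can be one-to-one: almost everywhere in every dimension, and everywhere in the plane. Without smoothness assumptions, we show that two series with marginal densities and no repeated values have the same pattern probabilities for all log-concave reference distributions if and only if they have the same law or are both i.i.d. Elliptical reference distributions, even taken all together, cannot distinguish Gaussian white noise from a certain dependent series.
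\end{abstract}

\section{Introduction}

The depth pattern of points $x_1,\ldots,x_p\in\R^d$ is the vector of ranks of their halfspace depths with respect to a reference distribution $Q$. \citet{BS24} introduced it as a multivariate version of the ordinal patterns of \citet{BP02}, and they chose a model for the movement of seal pups by matching pattern frequencies. They regard the construction as close to a dimension reduction, and as one which gives up metric information. Its use for model selection raises a question which, to our knowledge, has not been asked:
\begin{quote}
\emph{Do the depth pattern probabilities of a stationary time series determine its law?}
\end{quote}

There are two reasons to expect a negative answer. First, an animal that walks along a depth contour does not change its depth, so $d-1$ directions seem to be invisible. Second, ranks are invariant under increasing transformations, so that already univariate ordinal patterns say nothing about a continuous marginal distribution.

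We show that both obstacles can be overcome. For a suitable $Q$, almost every point is alone on its depth contour. In the plane this can be achieved for \emph{every} point, so that Tukey's depth orders $\R^2$ totally. Moreover, the ordering can be made so irregular that a smooth, dependent series has no smooth monotone rearrangement other than itself. One reference distribution then identifies the whole law. If one prefers regular reference distributions, the log-concave ones together identify every series that is not i.i.d., with no smoothness required. The elliptical ones do not.

Section 2 contains the definitions and a survey of earlier work. Section 3 treats a single reference distribution and Section 4 treats families of them. Limitations are discussed in Section 5. The planar construction is carried out in the appendix.

\section{Mathematical and historical background}

Throughout, $d\geq2$. The halfspace depth of \citet{Tu75} is
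\[
D_Q(x):=\inf_{\|e\|=1}Q\big(\{z:\langle z-x,e\rangle\geq0\}\big).
\]
We write an infimum because the minimum need not be attained when $Q$ has atoms.

\begin{definition}[\citealp{BS24}]
The \emph{depth pattern} $\Pi_Q(x_1,\ldots,x_p)$ is the vector with entries $\#\{j\leq p: D_Q(x_j)\geq D_Q(x_i)\}$, $i=1,\ldots,p$. For a stationary series $X=(X_j)_{j\in\N}$ let $p_Q(\pi):=P(\Pi_Q(X_1,\ldots,X_p)=\pi)$. The distribution $Q$ \emph{separates $X$ by depth} if $D_Q(X_i)\neq D_Q(X_j)$ almost surely for $i\neq j$.
\end{definition}

We compare two stationary ergodic series $X$ and $\tilde X$. Their marginal distributions are $F$ and $\tilde F$, with Lebesgue densities $\varphi$ and $\tilde\varphi$ when these exist. We write $X\sim_Q\tilde X$ if the probabilities $p_Q(\pi)$ of the two series agree for all patterns of all orders. By Proposition 3.1 of \citet{BS24}, this says that all pattern frequencies have the same almost sure limits.

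The following observation goes back to \citet{BSh07}. With $f=-D_Q$ it applies to depth patterns.

\begin{lemma}\label{lem:ranks}
Let $f:\R^d\to\R$ be measurable, $u(x):=F(f\leq f(x))$ and $\tilde u(x):=\tilde F(f\leq f(x))$. Suppose that for every $p$ the rank vector $(\#\{j\leq p:f(X_j)\leq f(X_i)\})_{i\leq p}$ has the same law as its analogue for $\tilde X$. Then $(u(X_j))_j$ and $(\tilde u(\tilde X_j))_j$ have the same law.
\end{lemma}

\begin{proof}
By the Glivenko--Cantelli theorem for stationary ergodic sequences, the $i$-th rank divided by $p$ converges to $u(X_i)$ almost surely as $p\to\infty$. The same holds for $\tilde X$.
\end{proof}

The closest earlier results are the following.
\begin{enumerate}
\item \citet{BSh07} recover the law of a univariate ergodic series from its ordinal patterns \emph{and} its continuous marginal distribution. In our identification theorems the series is multivariate and the marginal distribution is unknown.
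\item \citet{KS10} and \citet{AKM14} show that ordinal patterns of real observables generate the $\sigma$-field of an ergodic system, under separation assumptions on the observables. We show that a single halfspace depth, although its upper level sets are convex, can separate all points.
\item Lemma 3.11 of \citet{BS24} gives separation by depth for elliptical $Q$ and series with bivariate densities. Theorem \ref{thm:plane} gives one $Q$ that separates every planar series without repeated values.
\item Whether $D_Q$ determines $Q$ is a different and much studied question; see \citet{Na21}, the survey of \citet{NSW19} and, for measures with atoms, \citet{LN22}. We know of no injective depth function in this literature.
\end{enumerate}

\section{Depth patterns based on a single reference distribution}

\begin{definition}
A stationary series is \emph{smooth} if, for every $k$, the vector $(X_1,\ldots,X_k)$ has a positive, twice continuously differentiable density $\varphi_k$. A smooth series is \emph{sensitive} if for almost every $x\in\R^d$ there are $k\geq2$ and $y\in(\R^d)^{k-1}$ with
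\[
\nabla_x\,\frac{\varphi_k(x,y)}{\varphi(x)}\neq0 .
\]
\end{definition}

Thus sensitivity means that the conditional law of the future reacts to small changes of the present position. Our main results for a single reference distribution are as follows.

\begin{theorem}\label{thm:single}
For every $d\geq2$ there is a discrete distribution $Q$ on $\R^d$ with the following properties.
\begin{enumerate}
\item[(a)] For Lebesgue almost every $x$, no other point has the same depth as $x$.
\item[(b)] Let $X$ and $\tilde X$ be smooth stationary ergodic series, and let $X$ be sensitive. If $X\sim_Q\tilde X$, then $X$ and $\tilde X$ have the same law.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:plane}
There is a distribution $Q$, concentrated on the rational points of the plane, such that $D_Q:\R^2\to[0,1]$ is injective.
\end{theorem}

\begin{example}
Suppose that all $\varphi_k$ are positive and real analytic and that $X$ is not i.i.d. Then $\varphi_k(\cdot,y)/\varphi$ is non-constant for some $k$ and $y$, so its gradient vanishes only on a null set. Hence $X$ is sensitive. This covers every ergodic Gaussian series with non-singular finite-dimensional distributions, except white noise. In particular, the mean and the covariance matrices of such a series are determined by ranks alone.
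\end{example}

\begin{remark}\label{rem:needed}
Sensitivity cannot be weakened to `not i.i.d.' Take a dependent series with values in a ball. Replace each observation, independently with probability $1/2$, by an independent draw from a positive density. Now change this density outside a bounded region $\{D_Q\geq\alpha\}$ containing the ball. No pattern probability changes, because the observations outside the region are less deep than all others and come in uniformly random order.
\end{remark}

Both theorems use distributions of the form
\begin{equation}\label{eq:Q}
Q=\sum_{k\geq1}2\cdot3^{-k}\,\delta_{a_k},
\end{equation}
where the \emph{atoms} $a_k$ may repeat. We write $\conv(K,a)$ for the convex hull of $K\cup\{a\}$. For $x\in\R^d$ let $K_0(x):=\emptyset$. If $x\in\conv(K_{k-1}(x),a_k)$, we say that $x$ \emph{rejects} $a_k$ and put $K_k(x):=K_{k-1}(x)$. Otherwise $x$ \emph{accepts} $a_k$, and $K_k(x):=\conv(K_{k-1}(x),a_k)$.

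Once $a_1,\ldots,a_n$ are given, a \emph{cell} is a non-empty class of points that make the same $n$ decisions. The \emph{base} $K_C$ of a cell $C$ is the common set $K_n(x)$, $x\in C$. Of two cells, we call \emph{deeper} the one that rejects at the first disagreement, and the other one \emph{shallower}. Let $R_C$ be the union of $C$ and all deeper cells. The shallowest cell is the complement of the convex hull of the atoms, and all other cells are bounded.

\begin{lemma}\label{lem:cells}
\begin{enumerate}
\item[(i)] $D_Q(x)$ is the sum of $2\cdot3^{-k}$ over those $k$ for which $x$ rejects $a_k$. Hence points of deeper cells have larger depth, and two points have equal depth if and only if all their decisions agree.
\item[(ii)] $R_C$ is a convex polytope or $\R^d$, and $C=R_C\setminus K_C$.
\item[(iii)] Appending an atom from $R_C$ changes neither the cells shallower than $C$ nor their bases.
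\end{enumerate}
\end{lemma}

\begin{proof}
(i) Call the sum $\sigma$. Since $x\notin K_n(x)$, some closed halfspace with $x$ on its boundary misses $K_n(x)$. Its mass is at most $\sigma+3^{-n}$, so $D_Q(x)\leq\sigma$.

Conversely, let $H\ni x$ be a closed halfspace. If $\{k:a_k\in H\}$ is the set of rejected indices, then $Q(H)=\sigma$. Otherwise let $k$ be the first index at which the two sets differ. The convex set $H^c$ contains $K_{k-1}(x)$. If $a_k$ were rejected and outside $H$, we would get $x\in H^c$. So $a_k$ is accepted and lies in $H$. Its weight exceeds the sum of all later weights, whence $Q(H)>\sigma$.

(ii) This holds for $n=0$. A new atom $a$ splits $C$ into at most two cells. The rejecting cell has base $K_C$ and region $R_C\cap\conv(K_C,a)$. The accepting cell has base $\conv(K_C,a)$ and region $R_C$. The claim follows by induction.

(iii) By (ii), the base of every shallower cell contains $R_C$.
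\end{proof}

The proof of Theorem \ref{thm:plane} is given in the appendix. The next proof uses Lemma \ref{lem:refine} below, by which most of a bounded region $R_C$ can be cut into small cells.

\begin{proof}[Proof of Theorem \ref{thm:single}]
\emph{Construction.} Let $U_1,U_2,\ldots$ be the open balls with rational center and radius. At stage $n$ we append finitely many atoms, in four steps.

(1) Append the vertices of a cube containing $U_n$ and $[-n,n]^d$. Apply Lemma \ref{lem:refine} to the convex hull of all atoms, with $\delta\leq2^{-n}$ so small that $U_n$ then contains two cells of positive volume. Let $C$ be the shallower of the two and $K:=K_C$. By Lemma \ref{lem:cells}(ii), both $C$ and $K$ have interior points.

(2) Choose $o\in\inter K$, and choose $b\in\inter C$ on no facet hyperplane of $K$. Put
\[
b_t:=o+(1+t)(b-o),\qquad P_t:=\conv(K,b_t).
\]
For $0\leq s<t$ we have $b_s\in\inter P_t$, and therefore
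\begin{equation}\label{eq:nested}
P_s\setminus K\subset\inter P_t .
\end{equation}
Let $E_t$ be the set of unit directions of the edges of $P_t$ leaving $b_t$. For small $t$ these edges end at the same vertices of $K$, and $E_0$ spans $\R^d$. So there are $t^*,c,r>0$ with $r\leq c/n$ such that, for $0\leq t\leq t^*$, the closed ball of radius $r$ around $b_t$ lies in $\inter C$ and
\begin{equation}\label{eq:span}
\max_{e\in E_t}|\langle g,e\rangle|\geq c\|g\|\qquad\text{for all }g\in\R^d .
\end{equation}
Let $v:=\vol\big(C\cap (P_{t^*}\setminus P_0)\big)>0$.

(3) Apply Lemma \ref{lem:refine} to the union of the cells deeper than $C$, with $\delta:=\min(cr,v)/n$. Call the resulting cells in this union the \emph{inner cells}, and let $N$ be their number. The cell $C$ and its base are unchanged.

(4) Append $b_{t_0},\ldots,b_{t_m}$ in this order, where $0=t_0<\cdots<t_m=t^*$. We choose this partition so fine that every \emph{layer} $C\cap(P_{t_l}\setminus P_{t_{l-1}})$, $1\leq l\leq m$, has volume at most $v/(nN)$. The $l$-th layer consists of the points of $C$ whose first new rejection occurs at $b_{t_l}$. Hence the layers are ordered by depth. Their total volume is $v$.

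Let $Q$ be given by \eqref{eq:Q} for the resulting infinite sequence.

\emph{Proof of (a).} Call a point \emph{regular} if it is interior to each of its cells and their diameters tend to zero. Boundaries of cells are null sets. By step (1) and the Borel--Cantelli lemma, almost every point is regular. By Lemma \ref{lem:cells}(i), a regular point shares its depth with no other point.

\emph{Proof of (b).} Let $u(x):=F(D_Q\geq D_Q(x))$ and $\tilde u(x):=\tilde F(D_Q\geq D_Q(x))$. By (a), the level sets of $D_Q$ are null, so $u(X_1)$ and $\tilde u(\tilde X_1)$ are uniformly distributed. A distribution function has only countably many flat stretches, and $F,\tilde F$ are equivalent to Lebesgue measure. Together with (a), this shows that $u$ and $\tilde u$ are injective on a Borel set of full measure, to which we restrict them.

The map $\psi:=\tilde u^{-1}\circ u$ is defined almost everywhere. It is a Borel injection, preserves the depth order and maps $F$ to $\tilde F$. By Lemma \ref{lem:ranks}, $(\psi(X_j))_j$ has the law of $\tilde X$. It thus suffices to prove $u=\tilde u$ almost everywhere.

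Compare the densities of the two series with respect to $F^{\otimes k}$ and $\tilde F^{\otimes k}$. For almost every $y=(y_2,\ldots,y_k)$, the $C^2$ functions
\[
h(x):=\frac{\varphi_k(x,y)}{\varphi(x)\prod_j\varphi(y_j)},\qquad
\tilde h(x):=\frac{\tilde\varphi_k(x,\psi(y_2),\ldots,\psi(y_k))}{\tilde\varphi(x)\prod_j\tilde\varphi(\psi(y_j))}
\]
satisfy $h=\tilde h\circ\psi$ almost everywhere. We claim that
\begin{equation}\label{eq:flat}
\nabla h(x_0)=0\quad\text{at every regular point }x_0\text{ with }u(x_0)<\tilde u(x_0).
\end{equation}

Choose a bounded cell $C_0\ni x_0$ with $F(C_0)+\tilde F(C_0)<\tilde u(x_0)-u(x_0)$. On $C_0$, the functions $u$ and $\tilde u$ vary by at most $F(C_0)$ and $\tilde F(C_0)$, respectively. Hence $\sup_{C_0}u<\inf_{C_0}\tilde u$, and $\psi$ maps $C_0$ to points deeper than all of $C_0$. Let $M$ bound $1/\varphi$, $\tilde\varphi$, $\|\nabla\tilde h\|$ and $\|\nabla^2h\|$ on the polytope $R_{C_0}$.

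Consider a stage $n>M^2+1$ with $x_0\in U_n\subset C_0$. Its inner cells lie in $R_{C_0}$, and $\psi$ maps its layers into their union. Since $\psi$ preserves the order, at most $N$ layers have an image that meets more than one inner cell. These layers have total volume at most $v/n$. The inner cells of diameter larger than $\delta$ have $\tilde F$-mass at most $M\delta$. So the layers mapped into them have total volume at most $M^2\delta\leq M^2v/n$. Consequently some layer $S=C\cap(P_t\setminus P_s)$ is mapped into a single cell of diameter at most $\delta$.

Outside a null set, $h=\tilde h\circ\psi$ therefore varies by at most $M\delta$ on $S$. The points $b_t$ and $b_t+re$, $e\in E_t$, lie in $\partial P_t\cap\inter C$. By \eqref{eq:nested} they are not in $P_s$, so they belong to the closure of $\inter S$. Continuity gives $|h(b_t+re)-h(b_t)|\leq M\delta$. By Taylor's formula and \eqref{eq:span},
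\[
c\,\|\nabla h(b_t)\|\leq \frac{M\delta}{r}+Mr\leq \frac{2Mc}{n}.
\]
Letting $U_n$ shrink to $x_0$ along a subsequence proves \eqref{eq:flat}.

Now let $A:=\{u>\tilde u\}$. Exchanging the two series shows that $\nabla\tilde h=0$ at the regular points of $A$. As above, each of these points has a neighborhood contained in $A$, so $\tilde h$ is constant on a ball around it. Up to a null set, $\tilde h$ thus takes only countably many values on $A$. For almost every $x\in A$, the point $\psi(x)$ is less deep than $x$, so $u(\psi(x))>u(x)=\tilde u(\psi(x))$ and $\psi(x)\in A$. Hence $h$, too, takes only countably many values on $A$ up to a null set. The gradient of a $C^1$ function vanishes almost everywhere on each level set, so $\nabla h=0$ almost everywhere on $A$.

By Fubini's theorem and continuity in $y$, almost every $x$ with $u(x)\neq\tilde u(x)$ satisfies $\nabla_x(\varphi_k(x,y)/\varphi(x))=0$ for all $k$ and $y$. Since $X$ is sensitive, $u=\tilde u$ almost everywhere.
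\end{proof}

\begin{lemma}\label{lem:refine}
Let $C$ be a bounded cell and $\delta>0$. One can append finitely many atoms from $R_C$ so that the resulting cells in $R_C$ of diameter larger than $\delta$ have total volume less than $\delta$.
\end{lemma}

\begin{proof}
We treat the cells $C'\subset R_C$ in turn, starting with the deepest and using atoms from $R_{C'}$. By Lemma \ref{lem:cells}(iii), each cell is intact when its turn comes, and later atoms only subdivide it further. So it suffices to treat one cell $R\setminus K$, with an arbitrarily small exceptional volume. If $K=\emptyset$, the cell is the single point $a_1$. Otherwise put
\[
f(x):=\dist(x,K)+\theta\Big(\|x\|^2-\max_{z\in K}\|z\|^2\Big).
\]
Then $f\leq0$ on $K$, and we fix $\theta>0$ so that $\{f\leq0\}\setminus K$ has small volume.

Triangulate $R$ so that $f$ varies by less than $\gamma$ on each simplex. Append the vertices $z_1,z_2,\ldots$ of the triangulation in non-decreasing order of $f$. Let $G_0:=K$ and $G_i:=\conv(G_{i-1},z_i)$. The points of the cell whose first new rejection occurs at $z_i$ form the set $\Delta_i:=R\cap (G_i\setminus G_{i-1})$. Every new cell in $R\setminus K$ lies in one $\Delta_i$.

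If $f(z_i)\leq0$, then $\Delta_i\subset\{f\leq0\}\setminus K$. If $t:=f(z_i)>0$, then
\[
R\cap\{f\leq t-\gamma\}\subset G_{i-1}\subset G_i\subset\{f\leq t\}.
\]
A point $x\in\Delta_i$ lies between $z_i$ and a point of $G_{i-1}$. Hence the point $w:=(x+z_i)/2\in R$ is not in $G_{i-1}$, and strong convexity gives
\[
t-\gamma<f(w)\leq t-\theta\|x-z_i\|^2/4 .
\]
So $\Delta_i$ has diameter at most $4\sqrt{\gamma/\theta}$, which is less than $\delta$ for small $\gamma$.
\end{proof}

\section{Depth patterns based on a family of reference distributions}

We now let $Q$ range over the distributions with a positive log-concave density, called log-concave for short. A series is \emph{admissible} if it is stationary and ergodic, has a marginal density, and satisfies $P(X_i=X_j)=0$ for $i\neq j$. Joint densities are not required, so deterministic dynamics are allowed. The following result is an ordinal counterpart of the theorem of \citet{CW36}.

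\begin{theorem}\label{thm:family}
Let $X$ and $\tilde X$ be admissible. Then $X\sim_Q\tilde X$ for every log-concave $Q$ if and only if $X$ and $\tilde X$ have the same law or are both i.i.d.
\end{theorem}

In particular, the ambiguity of Remark \ref{rem:needed} disappears. For the elliptical reference distributions that motivate \citet{BS24}, the statement is false.

\begin{proposition}\label{prop:elliptical}
There is a stationary, finitely dependent series $X$ with positive analytic densities which is not i.i.d., but which satisfies $X\sim_Q\tilde X$ for every elliptical $Q$, where $\tilde X$ is standard Gaussian white noise.
\end{proposition}

A \emph{chain} is a family of sets that is totally ordered by inclusion, not necessarily in the order of its indices. A \emph{convex body} is a compact convex set with interior points. The proof of the theorem rests on Lemmas \ref{lem:transfer} and \ref{lem:unique}, which follow it.

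\begin{proof}[Proof of Theorem \ref{thm:family}]
Let $Q$ have a positive density. The infimum defining $D_Q(x)$ is attained, and moving $x$ into the interior of a minimizing halfspace strictly lowers its depth. So $\{D_Q=\alpha\}$ lies in the boundary of the convex set $\{D_Q\geq\alpha\}$ and is null. Hence every admissible i.i.d.\ series gives probability $1/p!$ to each permutation of order $p$. This proves the `if' part.

Assume now that $X\sim_Q\tilde X$ for all log-concave $Q$. If $F=\tilde F$, then by Lemma \ref{lem:transfer} the laws of $(X_1,\ldots,X_k)$ and $(\tilde X_1,\ldots,\tilde X_k)$ agree on products of chains of convex bodies. By Lemma \ref{lem:unique} they are equal.

So let $F\neq\tilde F$. By symmetry and stationarity it suffices to show that $X_1$ is independent of $(X_2,\ldots,X_k)$ for each $k$. Let $\kappa(x,\cdot)$ be a regular conditional law of $(X_2,\ldots,X_k)$ given $X_1=x$. To each chain $L_2,\ldots,L_k$ of $d$-dimensional rational polytopes we associate the function $h(x):=\kappa(x,L_2\times\cdots\times L_k)$. Let $E$ be the set of those $x$ with $\varphi(x)>0$ which are Lebesgue points of $\varphi$, of $\tilde\varphi$ and of the countably many functions $h\varphi$. Then $F(E)=1$, and $E_+:=E\cap\{\varphi>\tilde\varphi\}$ has positive $F$-mass.

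\emph{Step 1. Let $L$ be the smallest member of such a chain. If $z\in E_+$ and $x\in E$ are distinct interior points of $L$, then $h(z)=h(x)$.}

Choose a simplex $K\subset L$ with vertices $x$, $z$ and $d-1$ further vertices close to $z$. Since $z$ is a Lebesgue point, one of the further vertices, $b$, can be taken in $E_+$. We make $K$ so thin that $\tilde F(K)<F(L)$. If $F(K)=\tilde F(K)$, we cut off a small corner at $b$. So we may assume that $K$ is a polytope with $x$ and $z$ among its vertices, and that
\[
\tilde F(K)<F(L),\qquad \tilde F(K)\neq F(K).
\]
For $w\in\{x,z\}$ and small $\varepsilon>0$, let $K_w$ arise from $K$ by cutting off a corner of $F$-mass $\varepsilon$ at $w$, along a hyperplane of fixed direction. These corners are homothetic and shrink to $w$. By Lebesgue's differentiation theorem,
\begin{equation}\label{eq:corner}
P(X_1\in K_w,\ X_j\in L_j\ \forall j)=P(X_1\in K,\ X_j\in L_j\ \forall j)-\varepsilon h(w)+o(\varepsilon).
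\end{equation}

Embed $K$ and the $L_j$ in a continuous increasing family of convex bodies. It starts with homothetic copies of $K$ about an interior point, continues with Minkowski interpolations, and ends with dilations exhausting $\R^d$. Along this family, $\tilde F$ increases continuously from $0$ to $1$. Choose members $\tilde L_j\supset K$ with $|\tilde F(\tilde L_j)-F(L_j)|\leq\varepsilon^2$, and a member $\tilde K$ with $\tilde F(\tilde K)=F(K)-\varepsilon$.

If $\tilde F(K)<F(K)$, then $\tilde K\supset K$ for small $\varepsilon$. If $\tilde F(K)>F(K)$, then $\tilde K$ stays in a fixed compact subset of $\inter K$, so $\tilde K\subset K_x\cap K_z$ for small $\varepsilon$. In both cases the sets $K_w,\tilde K,L_j,\tilde L_j$ form a chain for either choice of $w$. By Lemma \ref{lem:transfer}, the left side of \eqref{eq:corner} is within $k\varepsilon^2$ of $P(\tilde X_1\in\tilde K,\ \tilde X_j\in\tilde L_j\ \forall j)$. This number does not depend on $w$, so $h(z)=h(x)$.

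\emph{Step 2. The kernel $\kappa$ is constant $F$-almost everywhere.}

Let $z\in E_+$ and $x\in E$ be distinct. Given a chain of convex bodies containing $x$ and $z$, replace each body by the convex hull of the closed dyadic cubes of side $2^{-n}$ that meet it. Step 1 applies to the new chain, which decreases to the given one as $n\to\infty$. So $\kappa(z,\cdot)$ and $\kappa(x,\cdot)$ agree on the product of the given chain.

Given $X_1=x$, the other observations differ from $x$ almost surely. For $y\neq x$, the set of all $z$ for which $y$ lies on the line through $x$ and $z$ is $F$-null, because $d\geq2$. By Fubini's theorem and symmetry, for $F\otimes F$-almost all $(x,z)$ neither $\kappa(x,\cdot)$ nor $\kappa(z,\cdot)$ charges the vectors with a coordinate on that line. Lemma \ref{lem:unique} gives $\kappa(x,\cdot)=\kappa(z,\cdot)$ for almost all $(x,z)\in E\times E_+$. Since $F(E_+)>0$, the claim follows.
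\end{proof}

The first lemma uses the known principle that the depth contours of a concentrated log-concave density are close to its level sets; compare \citet{Fr13} and \citet{NSW19}.

\begin{lemma}\label{lem:transfer}
Let $X,\tilde X$ be admissible with $X\sim_Q\tilde X$ for all log-concave $Q$. If the convex bodies $K_1,\ldots,K_k,\tilde K_1,\ldots,\tilde K_k$ form a chain, then
\[
\big|P(X_j\in K_j\ \forall j)-P(\tilde X_j\in\tilde K_j\ \forall j)\big|\leq\sum_{j=1}^k|F(K_j)-\tilde F(\tilde K_j)|.
\]
\end{lemma}

\begin{proof}
Let $f:\R^d\to\R$ be convex and coercive, and let $Q_m$ have density $e^{-mf}/Z_m$. Then
\begin{equation}\label{eq:laplace}
-\frac1m\log D_{Q_m}(x)\longrightarrow f(x)-\min f .
\end{equation}
Indeed, $m^{-1}\log Z_m\to-\min f$. Every halfspace containing $x$ contains half of each ball around $x$, which gives the lower bound on the depth. Some closed halfspace with $x$ on its boundary lies in $\{f\geq f(x)\}$. Its mass is at most $e^{-(m-1)f(x)}Z_1/Z_m$, which gives the upper bound.

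Suppose that $f$ has a unique minimizer, so that all its level sets are null. For $x\neq y$, the vectors $g$ with $f(x)+\langle g,x\rangle=f(y)+\langle g,y\rangle$ form a hyperplane. Hence, for almost every small $g$, the coercive function $f_g:=f+\langle g,\cdot\rangle$ almost surely has no ties along $X$ or $\tilde X$. By \eqref{eq:laplace}, its rank vectors are almost sure limits of depth patterns, so Lemma \ref{lem:ranks} applies to $f_g$. As $g\to0$, the distribution functions of $f_g(X_1)$ and $f_g(\tilde X_1)$ converge uniformly, their limits being continuous. So the conclusion of Lemma \ref{lem:ranks} holds for $f$.

If all $2k$ bodies are sublevel sets of $f$, the two probabilities in the statement therefore equal $P(u(X_j)\leq F(K_j)\ \forall j)$ and $P(u(X_j)\leq\tilde F(\tilde K_j)\ \forall j)$. Each $u(X_j)$ is uniform, and the inequality follows.

In general, list the bodies as $M_1\subset\cdots\subset M_{2k}$ and fix $o\in\inter M_1$. Dilating $M_i$ about $o$ by the factor $1+i\varepsilon$ and letting $\varepsilon\downarrow0$ afterwards, we may assume $M_{i-1}\subset\inter M_i$. Let $\gamma_i$ be the gauge of $M_i$ with respect to $o$. Put $f_1:=\gamma_1$ and
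\[
f_i:=\max\{f_{i-1},\ t_i+c_i(\gamma_i-1)\},
\]
where $t_i>\max_{M_i}f_{i-1}$ and $c_i$ is so large that the second term is negative on $M_{i-1}$. Then $f_{2k}$ is convex and coercive, has the unique minimizer $o$, and has every $M_i$ as a sublevel set.
\end{proof}

\begin{remark}
The limit \eqref{eq:laplace} persists if $Q_m$ is changed by $e^{-m^2}$ in total variation. Hence Theorem \ref{thm:family} also holds for the countable family of finite Gaussian mixtures with rational parameters.
\end{remark}

\begin{lemma}\label{lem:unique}
Let $\Lambda$ be the line through two points $x\neq z$, and let $\rho$ be a finite signed measure concentrated on $(\R^d\setminus\Lambda)^k$. If $\rho(L_1\times\cdots\times L_k)=0$ for every chain of convex bodies containing $x$ and $z$, then $\rho=0$.
\end{lemma}

\begin{proof}
By approximation from outside, the assumption extends to chains of compact convex sets containing $x$ and $z$. The convex function $f(y):=\|y-x\|+\|y-z\|$ is minimal exactly on $[x,z]$ and has a positive definite Hessian off $\Lambda$. Let $g\in C_c^\infty(\R^d\setminus\Lambda)$. For small $|\varepsilon|$, the function $f+\varepsilon g$ is still convex and minimal on $[x,z]$. Its non-empty sublevel sets form a chain of the above kind, so the image of $\rho$ under $(f+\varepsilon g,\ldots,f+\varepsilon g)$ vanishes. Thus
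\[
\int\exp\Big(i\sum_j t_j\big(f(y_j)+\varepsilon g(y_j)\big)\Big)\,d\rho(y)=0\qquad\text{for all }t\in\R^k .
\]
The left side is an entire function of $\varepsilon$, so this holds for every $\varepsilon$. Replacing $t$ by $t/\varepsilon$ and letting $\varepsilon\to\infty$, we see that the image of $\rho$ under $(g,\ldots,g)$ vanishes.

This extends to bounded Borel functions $g$, by approximation almost everywhere with respect to the marginals of $|\rho|$. Let $g$ take distinct values on the parts of a finite Borel partition. It follows that $\rho$ vanishes on all measurable rectangles.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:elliptical}]
Let $\chi(x):=e^{-\|x\|^2}$. For a polynomial $q$ of degree at most two put $Tq:=\partial_1q\,\partial_2\chi-\partial_2q\,\partial_1\chi$. Integration by parts shows that
\begin{equation}\label{eq:bracket}
\int G(q(x))\,Tq(x)\,dx=0
\end{equation}
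for every bounded smooth $G$ with bounded derivative. Let $g_1,\ldots,g_k$ be a basis of the range of $T$. We have $k\geq2$, and $k=4$ in the plane. The function
\[
\rho(x_1,\ldots,x_k):=\det\big(g_j(x_i)\big)_{i,j}
\]
is not identically zero. By \eqref{eq:bracket} with $G=1$, its integral in any one variable vanishes. Moreover,
\[
\int\rho(x)\prod_iG_i(q(x_i))\,dx=\det\Big(\int G_i(q)\,g_j\Big)_{i,j}=0 .
\]
For $Tq\neq0$ this holds because \eqref{eq:bracket} is a linear relation between the columns, and for the remaining $q$ it follows by continuity.

Let $\varphi$ be the standard Gaussian density. Each $g_j/\varphi$ is bounded, so $\varphi^{\otimes k}+\varepsilon\rho$ is a positive probability density for small $\varepsilon>0$. For every $q$, its image under $(q,\ldots,q)$ is that of $\varphi^{\otimes k}$.

Toss independent fair coins at all integer times, and mark each window of length $k$ that shows one head followed by $k-1$ tails. Marked windows are disjoint. Fill them with independent draws from $\varphi^{\otimes k}+\varepsilon\rho$, and fill the remaining times with independent draws from $\varphi$. The resulting series $X$ is stationary and finitely dependent, and its densities are positive and analytic. It is not i.i.d., since $\varphi_k=\varphi^{\otimes k}+2^{-k}\varepsilon\rho$. However, $(q(X_j))_j$ and $(q(\tilde X_j))_j$ have the same law for every $q$. By affine invariance, the depth of an elliptical distribution is a function of such a polynomial $q$.
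\end{proof}

\section{Discussion}

How much information depth patterns lose depends on the reference distribution. Elliptical references can miss serial dependence entirely, however many of them are used. Log-concave references lose only the marginal distribution of an i.i.d.\ series. For smooth and sensitive series a single reference suffices, and serial dependence then carries the metric information that ranks appear to discard.

These are identification results. They use patterns of all orders and give no rates of estimation. The depth functions of Section 3 are discontinuous, so the consistency result of \citet{BS24} applies to them, whereas their central limit theorem does not. We have also not settled whether a halfspace depth can be injective on all of $\R^d$ for $d\geq3$. There we obtain injectivity only outside a null set.

\appendix

\section{A geometric proof of Theorem \ref{thm:plane}}

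We use \eqref{eq:Q} with rational atoms, so that all bases and all bounded regions $R_C$ are rational polygons, possibly degenerate. The main task is to ensure that no segment stays inside one cell forever.

Start with two distinct atoms $a_1,a_2$. A \emph{frame} is a rational affine coordinate system $(s,t)$ with origin $a_1$ or $a_2$. We enumerate the frames. A \emph{crossing} of a cell in a given frame is a segment contained in the cell which runs from $s=-1$ to $s=1$ and has its midpoint on the positive $t$-axis. The \emph{label} of a cell is the number of the first frame in which it has a crossing, or $\infty$ if there is none. Labels do not decrease under subdivision. Cells inside $[a_1,a_2]$ have no crossing, and every other cell satisfies $[a_1,a_2]\subset K_C\cap R_C$.

\paragraph{Construction.}
In round $n$, every bounded cell with finite label receives a finite batch of atoms from that cell. The batches are \emph{chosen} from the shallowest cell to the deepest. They are \emph{appended} in the opposite order, followed by the $n$-th point of an enumeration of $\mathbb Q^2$. By Lemma \ref{lem:cells}(iii), a cell $C=R\setminus K$ is intact when its batch is appended. Moreover, the finite set $A$ of atoms that follow its batch in this round is known when the batch is chosen.

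Work in the frame given by the label of $C$. The non-negative $t$-axis meets $K$ in an interval $[0,\beta]$ and $R$ in an interval $[0,\beta']$, where $\beta<\beta'$ are rational. Let $W\geq2$ bound $|s|$ on $K$. The batch consists of the points $m_i:=(0,\beta+h_i)$, $i=0,\ldots,N$, in this order, with rational heights
\[
0<\eta=h_0<h_1<\cdots<h_N=\beta'-\beta,\qquad h_{i-1}\geq(1-1/W)\,h_i .
\]
The polygons $P_i:=\conv(K,m_i)$ increase with $i$. We take $\eta\leq1/n$ so small that the following conditions hold.
\begin{enumerate}
\item[(C1)] For every $A'\subset A$, the highest point of $\conv(K\cup A')$ on the $t$-axis has height either $\beta$ or more than $\beta+\eta$.
\item[(C2)] If $(0,\beta)$ is a vertex of $K$, then $P_0$ contains no crossing of $C$.
\item[(C3)] If $(0,\beta)$ lies in the relative interior of an edge $e$ of $K$, then $P_0\setminus K=\conv(e,m_0)\setminus e$.
\end{enumerate}
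Condition (C1) involves only finitely many sets. If (C2) failed for arbitrarily small $\eta$, a limit of crossings would be a non-degenerate segment in $K$ with midpoint $(0,\beta)$. Condition (C3) holds as soon as $e$ is the only edge visible from $m_0$, and trivially if $K=e$.

After the batch, a subcell of $C$ can have a crossing in this frame only if it lies in $P_0$. To see this, note that the midpoint $z$ of the crossing lies in $P_N$. So the subcell lies in $P_0$ or in some $P_i\setminus P_{i-1}$ with $i\geq1$. In the latter case, each endpoint is a convex combination of $m_i$ and a point of $K$. The weight on $K$ is at least $1/W$, because $|s|=1$ at the endpoints. Thus $z=\lambda w+(1-\lambda)m_i$ with $\lambda\geq1/W$ and with $w\in K$ on the $t$-axis. The height of $z$ is then at most $\beta+(1-1/W)h_i\leq\beta+h_{i-1}$. This gives $z\in P_{i-1}$, a contradiction.

The points of $C\cap P_0$ reject the whole batch. At the end of the round, each cell in $C\cap P_0$ therefore has a base $\conv(K\cup A')$ with $A'\subset A$. If such a cell has a crossing, its midpoint lies above this base on the $t$-axis, at height at most $\beta+\eta$. By (C1), the value of $\beta$ for this cell is unchanged.

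\paragraph{The labels of the cells of any point tend to infinity.}
Every point $x$ eventually lies in a bounded cell. Suppose that the labels of its cells remain bounded. They are then constant from some round on. By what we have shown, in all later rounds $\beta$ is constant and $x\in P_0\setminus K$. By (C2), $(0,\beta)$ lies in the relative interior of an edge of $K$ in each of these rounds. The bases increase, so all these edges lie on the same line $\Lambda_0$. By (C3),
\[
0<\dist(x,\Lambda_0)\leq\dist(m_0,\Lambda_0)
\]
in every late round. The right side tends to zero, which is a contradiction.

\paragraph{Injectivity.}
Suppose that $x\neq y$ have the same depth. They then make the same decisions, and neither belongs to the convex set $K_\infty:=\bigcup_kK_k(x)$. Choose a non-constant affine function $g$ with $g(x)=0$ and $g\leq0$ on $K_\infty$.

Every atom $a$ with $g(a)<0$ is accepted, since a rejection would force $g(x)<0$. Hence $K_\infty\supset\{g<0\}$, and so $g(y)\geq0$. Every atom with $g(a)>0$ is rejected, which forces $g(y)\leq g(a)$. The atoms are dense, so $g(y)=0$. Thus $\Lambda:=\{g=0\}$ is the line through $x$ and $y$, and $K_k(x)\cap\Lambda$ is the convex hull of the atoms on $\Lambda$ accepted so far.

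Suppose first that $\Lambda$ contains at most one rational point. Then $[x,y]$ contains a non-degenerate segment disjoint from $K_\infty$. By Lemma \ref{lem:cells}(ii), this segment lies in every cell of $x$. Since $\Lambda$ misses $a_1$ or $a_2$, the segment contains a crossing in some frame. So the labels of the cells of $x$ are bounded, which we have excluded.

Otherwise the rational points are dense in $\Lambda$. Consider an atom strictly between $x$ and $y$. If both points rejected it, the intersection of the current base with $\Lambda$ would contain $[x,y]$, which is impossible. So both accept it, and from then on the base meets $\Lambda$ in a non-empty subset of the open segment $(x,y)$. Some later atom lies on $\Lambda$ beyond $x$, as seen from $y$. It is rejected by $x$ and accepted by $y$. This contradiction completes the proof. \qed

\end{document}
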